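# A Depth-Uniform Orthogonality Bound for Nonlinear Batch-Normalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a random network whose layers apply a sigmoidal activation and then batch normalization makes its inputs nearly orthogonal, and keeps them so at every depth. For a batch of $n$ inputs and width $d\ge Cn$, logarithmically many layers bring the Gram matrix within $O(\sqrt{n/d})$ of a multiple of the identity in operator norm. This rate is optimal. For these networks, the result confirms a conjecture of Daneshmand, Joudaki and Bach. Earlier bounds for Gaussian weights needed width $\Omega(n^2)$ and an unproved hypothesis on the hidden layers. We also show that the hidden layers form a geometrically ergodic Markov chain, with a rate independent of the width. The proof writes the normalizer as a mixture of indicators of boxes, which shows that the *average Gram map* reduces a diagonally scaled condition number.

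## 1 Introduction

Pass a batch of $n\ge2$ inputs, the columns of $H_0\in\mathbb R^{d\times n}$, through the random network
$$H_{\ell+1}=\mathrm{BN}\big(\sigma(W_\ell H_\ell)\big).\tag{1}$$
The matrices $W_\ell\in\mathbb R^{d\times d}$ have independent $N(0,1/d)$ entries, and $\sigma$ acts entrywise. Batch normalization (Ioffe and Szegedy, 2015) divides each row $z$ by $\sqrt{\varepsilon+\|z\|^2/n}$, where $\varepsilon\ge0$ is the usual stabilizing constant. Like Daneshmand et al. (2020, 2021), we omit mean subtraction. We study the Gram matrix and its orthogonality gap,
$$G_\ell:=\frac1dH_\ell^TH_\ell,\qquad \mathrm{Gap}(G):=\Big\|\frac{G}{\operatorname{tr}G}-\frac In\Big\|_F .$$

For linear $\sigma$ and $\varepsilon=0$, Daneshmand et al. (2021) prove
$$\mathbb E\,\mathrm{Gap}(G_{\ell+1})\le 2\big(1-\tfrac23\alpha\big)^\ell+\frac{3n}{\alpha\sqrt d}.\tag{2}$$
They *assume* that every hidden representation, scaled to unit Frobenius norm, has smallest singular value at least $\alpha$. Necessarily $\alpha\le n^{-1/2}$. The error in (2) does not accumulate with depth, and they conjecture that a similar bound holds for nonlinear networks. We prove such a bound for the network (1), with no hypothesis on the hidden layers, for the following activations.

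**Assumption 1.** The function $\sigma$ is odd, concave on $[0,\infty)$, bounded by $1$ in absolute value, and has three bounded derivatives. It satisfies $\sigma'(x)\ge a_1e^{-a_2x^2}$ for some $a_1,a_2>0$. Moreover, $0\le\varepsilon<\sigma'(0)^2-\mathbb E\sigma(g)^2$ for $g\sim N(0,1)$.

The upper limit on $\varepsilon$ is always positive. Examples are $\operatorname{erf}$, $\frac2\pi\arctan$ and $\tanh$; for $\tanh$, any $\varepsilon\le0.4$ is allowed. A different weight variance amounts to rescaling the argument of $\sigma$.

**The challenge of near-singular batches.** The analysis of linear networks rests on rotational symmetry, which $\sigma$ destroys. The analysis of nonlinear networks without batch normalization follows two inputs at a time, whereas the normalizer couples all $n$. A local analysis is also insufficient. At finite width and unbounded depth, rare layers push $G_\ell$ arbitrarily close to singular matrices. We therefore need a restoring force at every state, and it must survive sampling noise much larger than the smallest eigenvalue.

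**Our approach.** We regard $G_{\ell+1}$ as an unbiased estimate of a deterministic map $\bar{\mathsf P}(G_\ell)$. We split $G=U+V$, where $V$ is diagonal and $U\succeq0$. Thus each input has a private Gaussian component in addition to a shared one.

The squared normalizing factor turns out to be a mixture of indicators of symmetric boxes. Conditioning on a box keeps the private components independent given the shared one, and it keeps the shared component log-concave. The Brascamp–Lieb inequality then gives a splitting $\bar{\mathsf P}(G)=U^++V^+$ in which the shared part has shrunk relative to the private part. This holds for every batch size and every positive definite $G$.

**Application to orthogonalization.** Let $\lambda_0$ be the smallest eigenvalue of $G_0$. For $d\ge Cn$ and every $\ell\ge C\log(d/\lambda_0)$, we obtain
$$\mathbb E\,\mathrm{Gap}(G_\ell)\le C/\sqrt d .$$
For $\varepsilon>0$, the constant depends only on $\sigma$ and $\varepsilon$. The required width is then optimal up to a constant, since $G_\ell$ is singular when $d<n$. For $\varepsilon=0$, the constant depends on $\sigma$ and $n$.

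**Application to mixing.** Joudaki et al. (2023a) derive depth-uniform bounds for nonlinear networks from geometric ergodicity of the hidden layers, a property they conjecture. We prove this property for (1), with mixing time $O(\log(d/\lambda_0))$. Their own chain subtracts the mean and normalizes before the activation, and our proof does not cover that variant.

**Paper outline.** Section 2 states the properties of $\bar{\mathsf P}$, derives the orthogonality bound from them, and then proves them. Section 3 treats mixing. Section 4 describes the limits of the method. The appendices contain the remaining estimates.

### 1.1 Related work

Yang et al. (2019) study batch normalization at infinite width. They prove global convergence of the Gram recursion for linear activations, and analyze nonlinear ones near their fixed points.

At finite width, Daneshmand et al. (2020) prove an $\Omega(\sqrt d)$ lower bound on the depth-averaged rank of linear residual networks, under technical assumptions. Meterez et al. (2024) prove convergence to isometry for linear networks with orthogonal weights. For nonlinear networks, Joudaki et al. (2023a) bound the relative eigenvalue error by $\widetilde O(n/\sqrt d)$ when $d\gtrsim n^2$, assuming ergodicity. We know of no earlier published bound for a nonlinear batch-normalized network that is both unconditional and uniform in depth.

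Without batch normalization, Agarwal et al. (2021) and Joudaki et al. (2023b) use Hermite expansions to show that depth improves the conditioning of the infinite-width kernel. We use the Schur product argument of the former for one term of our mixture. Fan and Wang (2020) find the spectrum at proportional width and fixed depth.

For linear $\sigma$ and $\varepsilon=0$, our map is a multiple of $\mathbb E[xx^T/\|x\|^2]$. Dürre et al. (2016) and Yang et al. (2019) express this matrix by a one-dimensional integral, as we do for the normalizer. Carmon et al. (2019) treat a self-normalized rank-one matrix as an unbiased sample of its own mean, and study that mean through a mixture representation. We use the same device, although their spectral-function calculus is unavailable for nonlinear $\sigma$.

Three further ideas are borrowed. Decoupling coordinates through an auxiliary Gaussian field appears in Bauerschmidt and Bodineau (2019). Our lower bound on sample covariances follows the small-ball method of Koltchinskii and Mendelson (2015). The last step of Section 3 follows Hairer and Mattingly (2011).

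### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $A_S$ for a principal submatrix. The diagonal entries of $G$ are $D_1,\dots,D_n$. We set $L:=\sigma'(0)$ and $Q(a):=\mathbb E\sigma(\sqrt a\,g)^2$. The function $u\mapsto\sigma(\sqrt u)^2$ is concave, because its derivative $\sigma'(x)\sigma(x)/x$ is nonincreasing in $x=\sqrt u$. Hence $Q$ is concave and increasing.

**Constants** $c,C>0$ may change from line to line. They depend only on $(\sigma,\varepsilon)$ if $\varepsilon>0$, and only on $(\sigma,n)$ if $\varepsilon=0$. Throughout, $d\ge C_0n$ for a sufficiently large constant $C_0$, which is chosen last.

Let $M:=\max\{1,1/\varepsilon\}$ if $\varepsilon>0$, and $M:=n$ if $\varepsilon=0$. The state space is
$$\mathcal G:=\{G\succ0:\ \operatorname{tr}G\le n,\ \max_iD_i\le M\},$$
with the additional constraint $\operatorname{tr}G=n$ when $\varepsilon=0$. It contains every nonsingular correlation matrix.

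We use three standard facts. For the last two, see Vershynin (2018).

- **Brascamp–Lieb (1976).** If $g$ has density proportional to $e^{-\|g\|^2/2}\varphi(g)$ with $\varphi$ log-concave, then $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$ for Lipschitz $f$. The case $\varphi=1$ is the Gaussian Poincaré inequality.
- **VC inequality.** Take $d$ i.i.d. samples and a class of sets of VC dimension $O(n)$. With probability at least $1-2e^{-t^2}$, all empirical frequencies are within $O((\sqrt n+t)/\sqrt d)$ of their means.
- **Sample covariance.** Take $d$ i.i.d. vectors in $\mathbb R^n$ with sub-Gaussian norm at most $K$. With probability at least $1-2e^{-t^2}$, their empirical second moment is within $O(K^2\max\{u,u^2\})$ of its mean in operator norm, where $u=(\sqrt n+t)/\sqrt d$.

## 2 Orthogonalization at finite width

Given $G_\ell=G$, the rows of $W_\ell H_\ell$ are independent copies of $x\sim N(0,G)$. The next Gram matrix is therefore
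$$G'=\frac1d\sum_{r=1}^dy_ry_r^T,\qquad y=\frac{\sigma(x)}{\sqrt{\varepsilon+q(x)}},\qquad q(x):=\frac{\|\sigma(x)\|^2}n .$$
Note that $\|y\|^2\le n$ and $\sigma(x_i)^2/(1+\varepsilon)\le y_i^2\le M$. Lemma 6 shows that $G'\succ0$ almost surely, so the chain stays in $\mathcal G$.

### 2.1 The average Gram map and the main bound

Define $\bar{\mathsf P}(G):=\mathbb E\,yy^T$. The normalizer is unbounded when $\varepsilon=0$, so we also define, for $T\in[1,\infty]$,
$$w_T(x):=\int_0^Te^{-t(\varepsilon+q(x))}\,dt,\qquad \bar{\mathsf P}_T(G):=\mathbb E\big[w_T(x)\,\sigma(x)\sigma(x)^T\big].$$
Thus $\bar{\mathsf P}_\infty=\bar{\mathsf P}$, and $w_T\le\bar w_T:=\min\{T,1/\varepsilon\}$.

**Proposition 1.** There are constants $c,c_0,T_0>0$ and $\delta\in(0,1)$, and a continuous function $\gamma:(0,M]\to(0,\infty)$, all independent of $T$, with the following property. Let $G=U+V\in\mathcal G$, with $U\succeq0$ and $V=\operatorname{diag}(v)\succ0$. Then $\bar{\mathsf P}_T(G)=U^++V^+$, where $U^+\succeq0$ and $V^+=\operatorname{diag}(v^+)$ satisfy:

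1. *Comparability:* $c\,v_i\le v_i^+\le L^2\bar w_T\,v_i$.
2. *Contraction:* for every $S\subseteq[n]$ and $\Lambda\ge0$,
$$U_S\preceq\Lambda V_S\quad\Longrightarrow\quad U^+_S\preceq\Lambda\operatorname{diag}\big(v_i^+-\gamma(D_i)v_i\big)_{i\in S}.$$
3. *Growth of short inputs:* if $T\ge T_0$ and $D_i\le\delta$, then $v_i^+\ge(1+c_0)v_i$.
4. *Robustness to truncation:* if $\bar w_T<\infty$, then for each $\eta>0$ there is a constant $K$, depending also on $\eta$ and $\bar w_T$, such that
$$\mathbb E\min\big\{w_T(x)(\beta^T\sigma(x))^2,\,K\big\}\ge1-\eta\quad\text{whenever }\beta^TV^+\beta=1.$$

We prove the proposition in Section 2.3. Lemma 3 below shows that there is a unique $D_*\in(0,1]$ for which $G_*:=D_*I$ is a fixed point of $\bar{\mathsf P}$, and that $D_*\ge\delta$. When $\varepsilon=0$, we have $G_*=I$.

**Theorem 1.** Suppose Assumption 1 holds and $d\ge C_0n$. Let $G_0\in\mathcal G$ have smallest eigenvalue $\lambda_0$. For every $\ell\ge C\log(d/\lambda_0)$,
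$$c\,\frac nd\ \le\ \mathbb E\|G_\ell-G_*\|^2\ \le\ C\,\frac nd .$$
For each such $\ell$, we also have $\|G_\ell-G_*\|\le C\sqrt{(n+\log d)/d}$ with probability at least $1-d^{-3}$.

**Corollary 1.** In the setting of Theorem 1, $\mathbb E\,\mathrm{Gap}(G_\ell)\le C/\sqrt d$.

*Proof.* Let $\Delta=\|G_\ell-G_*\|$. If $\Delta\le D_*/2$, then $\|G_\ell/\operatorname{tr}G_\ell-I/n\|\le C\Delta/n$, so the gap is at most $C\Delta/\sqrt n$. The complementary event has probability at most $d^{-3}$, and the gap never exceeds $1$. ∎

### 2.2 From the average map to finite width

The proof of Theorem 1 has two stages. First the chain moves away from singular matrices, and then it contracts toward $G_*$. The first stage needs a multiplicative sampling bound.

**Lemma 1.** Fix constants $\eta>0$ and $T$ with $\bar w_T<\infty$. In the setting of Proposition 1, $G'\succeq(1-\eta)V^+$ with probability at least $1-2e^{-cd}$.

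*Proof.* Let $\tilde y=\sqrt{w_T(x)}\,\sigma(x)$, and take $K$ from Proposition 1.4 with $\eta/2$ in place of $\eta$. Then
$$\beta^TG'\beta\ge\frac1d\sum_r\min\{(\beta^T\tilde y_r)^2,K\}=\int_0^K\frac1d\sum_r\mathbb 1\{|\beta^T\tilde y_r|>\sqrt u\}\,du .$$
Complements of slabs have VC dimension $O(n)$. With probability at least $1-2e^{-cd}$, all the frequencies on the right are within $\eta/(2K)$ of their means. On this event, $\beta^TG'\beta\ge1-\eta$ whenever $\beta^TV^+\beta=1$. ∎

**Lemma 2 (escape from singularity).** There are constants $\phi_0>0$ and $p\in(0,1]$, and a function $\phi$ with $c\lambda_{\min}\le\phi\le C\lambda_{\min}$ on $\mathcal G$, such that for every $G\in\mathcal G$,
$$\phi(G')\ge(1+c)\min\{\phi(G),\phi_0\}\quad\text{with probability at least }1-Ce^{-cd}.\tag{3}$$
Moreover, $\mathcal L:=\phi^{-p}$ satisfies
$$\mathbb E\,\mathcal L(G')\le(1-c)\mathcal L(G)+C.\tag{4}$$

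*Proof.* Let $\gamma_0=\frac14\min_{[\delta,M]}\gamma$ and $\theta=\gamma_0/(1+\gamma_0)$. Define
$$\psi(a):=(a+\gamma_0\delta)^{1-\theta},\qquad \phi(G):=\max\{t:\ t\operatorname{diag}(\psi(D_i))\preceq G\}.$$
The function $\psi$ is bounded above and below on $[0,M]$, so $\phi$ is comparable to $\lambda_{\min}$. Choose $\phi_0$ so that $\phi_0\psi(a)\le a/2$ on $[\delta,M]$.

Apply Proposition 1 with $T\ge T_0$ and $v_i=\min\{\phi(G),\phi_0\}\,\psi(D_i)$. Fix $i$, and write
$$r=\frac{v_i^+}{v_i},\qquad D_i^+=\bar{\mathsf P}_T(G)_{ii},\qquad \rho=\frac{D_i^++\gamma_0\delta}{D_i+\gamma_0\delta}.$$
Part 2 with $S=\{i\}$ and $\Lambda=U_{ii}/v_i$ gives $D_i^+\le rD_i-\gamma(D_i)U_{ii}$. There are two cases.

- If $D_i\le\delta$, then $r\ge1+c_0$ by part 3. Hence $\rho\le r$ and $r/\rho^{1-\theta}\ge(1+c_0)^\theta$.
- If $D_i>\delta$, then $U_{ii}\ge D_i/2$, so $\rho\le r-2\gamma_0+\gamma_0$. Hence $\rho^{1-\theta}\le(1-\theta)\rho+\theta=(1-\theta)(\rho+\gamma_0)\le(1-\theta)r$.

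In both cases, for a constant $c$ independent of $T$,
$$v_i^+\ge(1+3c)\min\{\phi(G),\phi_0\}\,\psi(D_i^+).$$

Let $\eta$ be small compared with this $c$. If $\varepsilon>0$, take $T=\infty$. If $\varepsilon=0$, some $D_j$ is at least $1$, so
$$\bar{\mathsf P}(G)_{ii}-D_i^+=\mathbb E[y_i^2e^{-Tq}]\le n\,\mathbb Ee^{-T\sigma(g)^2/n}.$$
A large constant $T$ makes this at most $\eta\gamma_0\delta/2$. By Hoeffding's inequality and a union bound, $G'_{ii}\le D_i^++\eta\gamma_0\delta$ for all $i$, with probability at least $1-Ce^{-cd}$. In that case $\psi(G'_{ii})\le(1+\eta)\psi(D_i^+)$. Combining this with Lemma 1 proves (3).

On the event in (3), $\mathcal L(G')\le(1+c)^{-p}(\mathcal L(G)+\phi_0^{-p})$. Take $p$ from Lemma 6 in Appendix B. By that lemma and Cauchy–Schwarz, the complementary event contributes at most $Cd^Ce^{-cd}\mathcal L(G)$ to the expectation. This proves (4). ∎

For the second stage, set
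$$\lambda_*:=\min\{\phi_0\psi(0),\,\delta/2\},\qquad \mathcal K:=\{G\in\mathcal G:\ G\succeq\lambda_*I\}.$$
Then $\phi(G)\ge\phi_0$ implies $G\in\mathcal K$. We measure the distance from diagonal matrices by
$$\Lambda(G):=\min\{\Lambda\ge0:\ V\preceq G\preceq(1+\Lambda)V\text{ for some diagonal }V\}.$$
For a vector $D$ with mean $\bar D$, we measure the distance from $D_*\mathbf 1$ by
$$e_1:=1-\frac{\min_iD_i}{\bar D},\qquad e_2:=\log\frac{\max_iD_i}{\min_iD_i},\qquad e_3:=\Big|\log\frac{\bar D}{D_*}\Big| .$$
By sign symmetry, $\bar{\mathsf P}(\operatorname{diag}D)=\operatorname{diag}\Gamma(D)$ for a vector $\Gamma(D)$. The next two lemmas are proved in Appendices A and C.

**Lemma 3 (diagonal dynamics).** The fixed point $D_*$ exists, is unique, and lies in $[\delta,1]$. For $D\in[\lambda_*,M]^n$ with $\bar D\le1$,
$$e_1(\Gamma(D))\le(1-c)e_1(D),\qquad e_j(\Gamma(D))\le(1-c)e_j(D)+Ce_1(D)\quad(j=2,3).$$

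**Lemma 4 (smoothness).** Let $\bar{\mathsf P}'(G)[A]$ be the derivative of $\bar{\mathsf P}$ in a symmetric direction $A$. For $G\in\mathcal K$, we have $|\bar{\mathsf P}'(G)[A]_{ii}|\le C\|A\|$. If also $\|G-G_*\|\le1$, then
$$\big\|\bar{\mathsf P}'(G)[A]-\bar{\mathsf P}'(G_*)[A]\big\|_F\le C\|G-G_*\|\,\|A\|_F .$$

For a large constant $\kappa$, define $\mathcal E:=\kappa^2\Lambda+\kappa e_1+e_2+e_3$, where the $e_j$ are evaluated at the diagonal of $G$. On $\mathcal K$ we have $\|G-\operatorname{diag}D\|\le M\Lambda(G)$ and $\Lambda(G)\le2\|G-G_*\|/\lambda_*$. Also, $e_1+e_2+e_3$ is comparable to $\max_i|D_i-D_*|$. Therefore
$$c\|G-G_*\|\le\mathcal E(G)\le C\|G-G_*\|\qquad(G\in\mathcal K).\tag{5}$$

**Lemma 5 (contraction).** For $G\in\mathcal K$, we have $\mathcal E(\bar{\mathsf P}(G))\le(1-c)\mathcal E(G)$. Moreover, with probability at least $1-Ce^{-cd}$,
$$\mathcal E(G')\le(1-c)\mathcal E(G)+C\xi.\tag{6}$$
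Here $\xi\ge0$ satisfies $\mathbb E\xi^2\le Cn/d$, and $\xi\le C\sqrt{(n+\log d)/d}$ with probability at least $1-d^{-5}$.

*Proof.* Let $V$ attain $\Lambda=\Lambda(G)$, and apply Proposition 1 with $T=\infty$. We have $v_i^+\le Cv_i$. For $\varepsilon>0$ this is part 1. For $\varepsilon=0$ it holds because $\Lambda\le C$, so $v_i\ge c$, while $v_i^+\le M$. Since $D_i\ge\lambda_*$, part 2 gives
$$V^+\preceq\bar{\mathsf P}(G)\preceq\big(1+(1-c)\Lambda\big)V^+.\tag{7}$$

Define $\xi$ by
$$(1+\Lambda)\,\xi=\big\|(V^+)^{-1/2}\big(G'-\bar{\mathsf P}(G)\big)(V^+)^{-1/2}\big\|.$$
The function $g\mapsto\beta^T\sigma(G^{1/2}g)$ is odd. Its squared Lipschitz constant is at most $(1+\Lambda)L^2\beta^TV\beta\le C(1+\Lambda)\beta^TV^+\beta$. For $\varepsilon>0$, Gaussian concentration therefore shows that $(V^+)^{-1/2}y$ has sub-Gaussian norm at most $C\sqrt{1+\Lambda}$. For $\varepsilon=0$, this vector is bounded by a constant. The sample covariance bound gives the stated properties of $\xi$. It also gives $\xi\le\eta$ with probability at least $1-2e^{-cd}$, for any small constant $\eta$.

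We claim that, outside an event of probability $Ce^{-cd}$,
$$\Lambda(G')\le(1-c)\Lambda+C\xi.\tag{8}$$
If $\Lambda\le1$ or $\varepsilon=0$, then $\Lambda\le C$, and (8) follows from (7) and $\xi\le\eta$. Otherwise Lemma 1 applies with $T=\infty$, and
$$(1-\eta)V^+\preceq G'\preceq\big(1+(1-c)\Lambda+2\eta\Lambda\big)V^+ .$$
Since $\Lambda>1$, this implies (8) with a smaller $c$.

Next, integrate the first bound of Lemma 4 along the segment from $\operatorname{diag}D$ to $G$. This gives $|\bar{\mathsf P}(G)_{ii}-\Gamma_i(D)|\le C\Lambda$. When $\xi\le\eta$, it follows that
$$|G'_{ii}-\Gamma_i(D)|\le C(\Lambda+\xi).$$
The numbers $\Gamma_i(D)$ and $\bar{\mathsf P}(G)_{ii}$ lie in $[c,M]$. By Hoeffding's inequality, so do all the $G'_{ii}$, with probability at least $1-Ce^{-cd}$. Each $e_j$ is $C$-Lipschitz on $[c,M]^n$ in the maximum norm. So the inequalities of Lemma 3 hold for the diagonal of $G'$, with an extra term $C(\Lambda+\xi)$.

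Add these inequalities to (8), using the weights in $\mathcal E$. For large $\kappa$, the result is (6). The same computation with $\xi=0$ gives the bound for $\bar{\mathsf P}(G)$. ∎

**Proof of Theorem 1.** Let $k=\lceil C_1\log d\rceil$ for a large constant $C_1$. Iterating (4) gives $\mathbb E\mathcal L(G_{\ell-2k})\le C$. By Markov's inequality, $\phi(G_{\ell-2k})\ge d^{-4/p}$ with probability at least $1-Cd^{-4}$.

Outside a further event of probability $Cke^{-cd}$, inequality (3) holds in each of the next $2k$ layers. The first $k$ of them raise $\phi$ to at least $\phi_0$, and the others keep it there. Hence (6) applies to the last $k$ layers. By (5), with probability at least $1-Cd^{-4}$,
$$\|G_\ell-G_*\|\le Cn(1-c)^k+C\sum_{j=0}^{k-1}(1-c)^j\xi_{\ell-j}.$$
Here $\xi_j$ is the variable of Lemma 5 for the step into layer $j$, set to zero if $G_{j-1}\notin\mathcal K$. The first term is at most $1/d$. A union bound over the $\xi_j$ gives the high-probability statement. Minkowski's inequality gives the upper bound in expectation, since $\|G_\ell-G_*\|\le n$ on the exceptional event.

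For the lower bound, condition on $G_{\ell-1}=G$ and write $P=\bar{\mathsf P}(G)$. Then
$$\mathbb E\|G'-G_*\|_F^2\ge\frac{\mathbb E\|y\|^4-\|P\|_F^2}{d}\ge\frac{(\operatorname{tr}P)^2-\|P\|_F^2}{d}\ge\frac{n(n-1)}d\,\lambda_{\min}(P)^2 .$$
With probability at least $1/2$ we have $G\in\mathcal K$, and then $P\succeq cI$ by Proposition 1.1 with $V=\lambda_*I$. Finally, $\|A\|^2\ge\|A\|_F^2/n$. ∎

### 2.3 Analyzing the average Gram map

We now prove Proposition 1.

**A mixture of boxes.** Fix $t\ge0$. On $[0,\infty)$, the function $r\mapsto e^{-t\sigma(r)^2/n}$ is continuous and nonincreasing. It starts at $1$ and stays at least $e^{-t/n}$. It therefore equals $\mathbb P(b>r)$ for a random $b\in(0,\infty]$ with $\mathbb P(b=\infty)\ge e^{-t/n}$.

Take independent copies $b_1,\dots,b_n$, set $B=\prod_i(-b_i,b_i)$, and integrate over $t\in[0,T]$ with weight $e^{-t\varepsilon}$. This defines a measure $\nu$ on symmetric boxes such that
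$$w_T(x)=\int\mathbb 1\{x\in B\}\,d\nu(B),\qquad \nu(\{\mathbb R^n\})\ge\nu_0:=\int_0^1e^{-t(1+\varepsilon)}dt .\tag{9}$$

Write $x=m+z$, with independent $m\sim N(0,U)$ and $z\sim N(0,V)$. Let $\mathbb E_B$ denote expectation conditional on $x\in B$. Given $m$ and $x\in B$, the coordinates of $x$ are independent, and $x_i$ has law $N(m_i,v_i)$ conditioned on $(-b_i,b_i)$. Let $\mu_i(m_i)$ and $\tau_i(m_i)$ be the conditional mean and variance of $\sigma(x_i)$. By (9), $\bar{\mathsf P}_T(G)=U^++V^+$ with
$$U^+:=\int\mathbb P(x\in B)\,\mathbb E_B[\mu\mu^T]\,d\nu,\qquad v_i^+:=\int\mathbb P(x\in B)\,\mathbb E_B[\tau_i]\,d\nu .$$

**Proof of parts 1 and 2.** By Brascamp–Lieb, the conditional variance of $x_i$ is at most $v_i$, and $\tau_i\le L^2v_i$. Since $\int\mathbb P(x\in B)\,d\nu=\mathbb Ew_T\le\bar w_T$, the upper bound in part 1 follows.

Differentiating the conditional mean gives $\mu_i'=\operatorname{Cov}(\sigma(x_i),x_i\mid m,\,x\in B)/v_i$. By Cauchy–Schwarz,
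$$v_i(\mu_i')^2\le\tau_i .$$
Write $m=U^{1/2}g$. Conditional on $x\in B$, the vector $g$ has density proportional to
$$e^{-\|g\|^2/2}\prod_i\mathbb P_z(|m_i+z_i|<b_i).$$
Each factor of the product is even. It is also log-concave, being the convolution of a Gaussian density with the indicator of an interval (Prékopa, 1973). The function $\beta^T\mu$ is odd, so it has mean zero. For $\beta$ supported in $S$, Brascamp–Lieb therefore yields
$$\mathbb E_B(\beta^T\mu)^2\le\mathbb E_B\big[(\beta\circ\mu')^TU(\beta\circ\mu')\big]\le\Lambda\sum_i\beta_i^2\,\mathbb E_B\tau_i .\tag{10}$$

The strict gain comes from the box $B=\mathbb R^n$. Let $a_{ik}$ be the coefficients of $g\mapsto\sigma(\sqrt{D_i}\,g)$ in the orthonormal Hermite basis. They vanish for even $k$. Put $R_{ij}=U_{ij}/\sqrt{D_iD_j}$, so that $1-R_{ii}=v_i/D_i$. Mehler's formula gives
$$\mathbb E\mu_i\mu_j=\sum_ka_{ik}a_{jk}R_{ij}^k,\qquad \mathbb E\tau_i=\sum_ka_{ik}^2(1-R_{ii}^k).$$
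In particular, $\mathbb E\tau_i\ge v_iQ(D_i)/D_i\ge v_iQ(M)/M$. Together with (9), this completes part 1.

By hypothesis, $R_S\preceq\Lambda\operatorname{diag}(v_i/D_i)$. The Schur product theorem then gives $R_S^{\circ k}\preceq\Lambda\operatorname{diag}(R_{ii}^{k-1}v_i/D_i)$. For $k\ge3$, we have $1-R_{ii}^k\ge(1+R_{ii}^{k-1})\,v_i/D_i$. Therefore
$$\mathbb E(\beta^T\mu)^2\le\Lambda\sum_i\beta_i^2\Big(\mathbb E\tau_i-\frac{v_i}{D_i}N(D_i)\Big),\qquad N(D_i):=\sum_{k\ge3}a_{ik}^2 .\tag{11}$$
The function $N$ is continuous, and it is positive because $\sigma$ is not linear. Integrate (10) and (11) against $\nu$. This proves part 2 with $\gamma(a)=\nu_0N(a)/a$. ∎

**Proof of part 3.** Since $\operatorname{tr}G\le n$ and $Q$ is concave and increasing, $\mathbb Eq\le Q(1)$. Jensen's inequality gives
$$\mathbb Ew_T\ge\int_0^Te^{-t(\varepsilon+Q(1))}dt .$$
By Assumption 1, we can fix $T_0\ge1$ and $c_0>0$ with $L^2\,\mathbb Ew_{T_0}\ge1+2c_0$. As $v_i^+$ is nondecreasing in $T$, we may take $T=T_0$.

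Let $D_i\le\delta$, and suppose that $|m_i|\le\delta^{1/3}$ and $b_i\ge2\delta^{1/3}$. Then $\zeta=(x_i-m_i)/\sqrt{v_i}$ is a standard Gaussian conditioned on an interval that contains $(-\delta^{-1/6},\delta^{-1/6})$. Because $\sigma''$ is bounded,
$$\Big|\frac{\sigma(x_i)-\sigma(m_i)}{\sqrt{v_i}}-L\zeta\Big|\le C\big(\delta^{1/3}|\zeta|+\delta^{1/2}\zeta^2\big).$$
Hence $\tau_i\ge(1-o(1))L^2v_i$, uniformly as $\delta\to0$.

The excluded pairs $(B,m)$ have $\nu\otimes\mathbb P$-measure at most $T_0(\delta^{1/3}+4T_0L^2\delta^{2/3})$. Thus $v_i^+\ge L^2v_i(\mathbb Ew_{T_0}-o(1))$, and a small constant $\delta$ suffices. ∎

**Proof of part 4.** Let $f=\beta^T\sigma(x)$. Condition on $m$ and on $x\in B$, and write $f=\bar f+\zeta$, where $\zeta$ is centered. Then $\mathbb E\zeta^2=\sum_i\beta_i^2\tau_i$. Part 1 gives $\beta^TV\beta\le C$. Applying Brascamp–Lieb to $\zeta$ and then to $\zeta^2$ gives $\mathbb E\zeta^4\le C$.

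For a large constant $K'$ and every value of $\bar f$, we claim that
$$\mathbb E\min\{f^2,K'\}\ge\mathbb E\zeta^2-C/K' .$$

- If $|\bar f|\le\sqrt{K'}/2$, then $(f^2-K')_+\le16\zeta^4/K'$, while $\mathbb Ef^2\ge\mathbb E\zeta^2$.
- Otherwise, Chebyshev's inequality gives $|f|\ge\sqrt{K'}/4$ with probability at least $1/2$. The left side is then at least $K'/32\ge\mathbb E\zeta^2$.

Integrating over $m$ and $B$ gives $\mathbb E[w_T\min\{f^2,K'\}]\ge1-C\bar w_T/K'$. Choose $K'$ large, and set $K=\bar w_TK'$. ∎

## 3 Application to mixing

**Theorem 2.** Suppose Assumption 1 holds and $d\ge C_0n$. The chain (1), restricted to matrices whose Gram matrix is in $\mathcal G$, has a unique invariant law $\Pi$. For every such input and every $\ell\ge1$,
$$\|\mathrm{law}(H_\ell)-\Pi\|_{\rm TV}\le\frac d{\lambda_0}\,e^{-c\ell}.$$

*Proof.* The law of $H_{\ell+1}$ given the past depends only on $G_\ell$, so it suffices to treat the Gram chain.

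*Step 1: the average map contracts in Frobenius norm near $G_*$.* The derivative $\bar{\mathsf P}'(G_*)$ commutes with conjugation by signed permutation matrices. It therefore acts as a scalar on each of three orthogonal subspaces: matrices with zero diagonal, traceless diagonal matrices, and multiples of $I$. For $\varepsilon=0$, only the first two are needed.

Fix $k$. By Lemma 5 and (5), for all $G\in\mathcal G$ sufficiently close to $G_*$,
$$\|\bar{\mathsf P}^k(G)-G_*\|\le C(1-c)^k\|G-G_*\| .$$
Differentiate at $G_*$ and let $k\to\infty$. This shows that each scalar has modulus at most $1-c$. By Lemma 4, $\bar{\mathsf P}$ is then $(1-c/2)$-Lipschitz in Frobenius norm on
$$\mathcal N:=\{G\in\mathcal G:\ \|G-G_*\|\le\eta\}\subseteq\mathcal K,$$
for a small constant $\eta$.

*Step 2: so does the chain.* For $G,\tilde G\in\mathcal N$, couple corresponding rows by $x=G^{1/2}g$ and $\tilde x=\tilde G^{1/2}g$. On $\mathcal N$ we have $\|G^{1/2}-\tilde G^{1/2}\|_F\le C\|G-\tilde G\|_F$. It follows that
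$$\mathbb E\|y-\tilde y\|^2\le C\|G-\tilde G\|_F^2 .$$
For $\varepsilon>0$, this holds because $x\mapsto y$ is $C$-Lipschitz (Appendix C). For $\varepsilon=0$, use $\|y-\tilde y\|\le2\sqrt nL\|x-\tilde x\|/\|\sigma(x)\|$ and $\|\sigma(x)\|\ge c\min\{1,\|g\|\}$.

Since $\|yy^T-\tilde y\tilde y^T\|_F\le2\sqrt n\,\|y-\tilde y\|$, independence of the rows gives
$$\mathbb E\|G'-\tilde G'\|_F^2\le\|\bar{\mathsf P}(G)-\bar{\mathsf P}(\tilde G)\|_F^2+\frac{Cn}d\|G-\tilde G\|_F^2\le(1-c)\|G-\tilde G\|_F^2 .\tag{12}$$

*Step 3: coalescence.* Start two chains with $\mathcal L(G_0),\mathcal L(\tilde G_0)\le d$, and couple them as in Step 2. Let $k=\lceil C\log d\rceil$. By Theorem 1, both chains lie in $\mathcal N$ at all times from $k$ to $2k$, except with probability $2(k+1)d^{-3}$. By (12), the expectation of $\|G_{2k}-\tilde G_{2k}\|_F^2$ on this event is at most $Cn(1-c)^k$.

For $G,\tilde G\in\mathcal N$, Pinsker's inequality bounds the total variation distance between $N(0,G)^{\otimes d}$ and $N(0,\tilde G)^{\otimes d}$ by $C\sqrt d\,\|G-\tilde G\|_F$. Hence the laws of the two chains at time $k_1:=2k+1$ are within $1/d$ in total variation.

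*Step 4: iteration.* For every starting point, (4) gives $\mathbb E\mathcal L(G_{k_1})\le\mathcal L(G_0)/d+C$. Consider the metric
$$\varrho(G,\tilde G):=\mathbb 1\{G\ne\tilde G\}\Big(1+\frac{\mathcal L(G)+\mathcal L(\tilde G)}{\sqrt d}\Big).$$
If $\mathcal L(G)+\mathcal L(\tilde G)\le d$, Step 3 provides a coupling with expected distance at most $C/\sqrt d$ after $k_1$ steps. For the other distinct pairs, $\varrho\ge\sqrt d$, and every coupling has expected distance at most $C+\varrho/d$.

In both cases, $k_1$ steps multiply the associated transport distance by at most $C/\sqrt d\le d^{-1/4}$. This distance is a weighted total variation distance, and it is complete on laws that integrate $\mathcal L$. So the $k_1$-step kernel has a unique fixed point $\pi$ among these laws. By uniqueness, $\pi$ is invariant for the one-step kernel, and (4) gives $\int\mathcal L\,d\pi\le C$. Consequently,
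$$\|\mathrm{law}(G_\ell)-\pi\|_{\rm TV}\le C\lambda_0^{-p}d^{-\lfloor\ell/k_1\rfloor/4}\le C\lambda_0^{-1}d^{1/4}e^{-c\ell}.$$
The chain converges to $\pi$ from every starting point, so there is no other invariant law. ∎

Some dependence on $\lambda_0$ is necessary. For $\varepsilon>0$, one layer multiplies the expected squared distance between two inputs by at most $L^2/\varepsilon$. Two inputs at normalized squared distance of order $\lambda_0$ therefore need $\Omega(\log(1/\lambda_0))$ layers to separate. Linear independence of the inputs, however, is not needed for convergence.

**Corollary 2.** Suppose in addition that $\sigma$ is real analytic, as in the three examples above. If the inputs are nonzero and pairwise non-parallel, then $\mathrm{law}(H_\ell)\to\Pi$ in total variation, and $\lim_\ell\mathbb E\|G_\ell-G_*\|^2\le Cn/d$.

*Proof.* Let $h_1,\dots,h_n$ be the inputs. Suppose $\sum_j\beta_j\sigma(w^Th_j)=0$ for all $w$, with $\beta_i\ne0$. For each $j\ne i$, differentiate in a direction orthogonal to $h_j$ but not to $h_i$. This gives $\sigma^{(n-1)}\equiv0$, which is impossible for bounded nonconstant $\sigma$.

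The functions $w\mapsto\sigma(w^Th_j)$ are therefore linearly independent. So the determinant of the first $n$ rows of $\sigma(W_0H_0)$ is a nonzero analytic function of $W_0$, and $G_1\in\mathcal G$ almost surely. Apply Theorems 1 and 2 conditionally on $H_1$, and use bounded convergence. ∎

## 4 Discussion

We close with three settings that our proof does not reach.

**Other placements of the normalization.** If normalization precedes the activation, the normalizer enters the argument of $\sigma$. It is then no longer a scalar weight, and (9) does not apply. Mean subtraction makes every Gram matrix singular along the all-ones vector, so there is no diagonal part $V\succ0$ to track. The ergodicity conjecture of Joudaki et al. (2023a) for their exact chain is therefore not resolved here.

**Activations that are not odd.** Oddness makes $\beta^T\mu$ centered on each box, which is what turns the variance bound into (10). Without it, the conditional means add a shared component that the Brascamp–Lieb inequality does not control.

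**Uniformity in the stabilizing constant.** For $\varepsilon=0$, Theorem 1 gives the optimal dependence on the width, but its constants depend on $n$. When the batch is nearly of rank one, the normalizer is heavy-tailed, and a few inputs can become very long. We do not know whether width $O(n)$ suffices with a constant independent of $\varepsilon$.

## A Proof of Lemma 3

Let $\varsigma(u)=\sigma(\sqrt u)^2$, and let $g_1,\dots,g_n$ be independent standard Gaussians. Then
$$\Gamma_i(D)=\mathbb E\,\frac{\varsigma(D_ig_i^2)}{\varepsilon+\frac1n\sum_j\varsigma(D_jg_j^2)} .$$
This is increasing in $D_i$. Since $\varsigma$ is concave and increasing, it is symmetric, convex and decreasing in the other coordinates.

Put $F(a,b)=\Gamma_1(a,b,\dots,b)$ and $\Psi(a)=F(a,a)$. The mean of $\Gamma(D)$ is $\bar\Gamma=\mathbb E[q/(\varepsilon+q)]$, which is symmetric, concave and nondecreasing in $D$. So $\Psi$ is nondecreasing and at most $1$. Set $\alpha=D_{\min}/\bar D\ge\lambda_*$ and $\alpha'=(n-\alpha)/(n-1)\in[1,2]$. The properties above give
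$$\bar\Gamma\le\Psi(\bar D),\qquad F(\alpha\bar D,\alpha'\bar D)\le\Gamma_i(D)\le F(D_{\max},D_{\min}).\tag{13}$$

*Slopes.* With $x=\sqrt a\,g_1$, differentiation gives
$$\frac{\partial F}{\partial\log a}\le\mathbb E\frac{x\sigma(x)\sigma'(x)}{\varepsilon+q}\le F-\frac{\mathbb E\big[\sigma(x)(\sigma(x)-x\sigma'(x))\big]}{1+\varepsilon}.$$
The last integrand is nonnegative and not identically zero, and $F\le M$. Hence $\partial\log F/\partial\log a$ is less than $1$ for all $a>0$, and at most $1-c$ for $a\in[\lambda_*,M]$. The same bounds hold for $\Psi$, because $F$ decreases in $b$. They hold for $Q$ by the same calculation.

If $\varepsilon=0$, then $\Psi\equiv1$ and $D_*=1$. If $\varepsilon>0$, Proposition 1.3 with $G=V=\delta I$ gives $\Psi(\delta)>\delta$, while $\Psi(1)<1$. So $\Psi$ has a fixed point in $(\delta,1)$, and the slope bound makes it unique.

*The smallest coordinate.* Let $s_j=\varsigma(\bar Dg_j^2)$ and $A=\varsigma(\alpha\bar Dg_1^2)$. Define
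$$\rho=\varepsilon+\frac{\alpha'}n\sum_{j\ge2}s_j,\qquad \rho_0=\varepsilon+\frac1n\sum_js_j .$$
Concavity gives $A\ge\alpha s_1$ and $\varsigma(\alpha'\bar Dg_j^2)\le\alpha's_j$. Since $\rho$ is bounded and independent of $g_1$,
$$F(\alpha\bar D,\alpha'\bar D)\ge\mathbb E\frac A{\rho+A/n}\ge\alpha\,\mathbb E\frac{s_1}{\rho+\alpha s_1/n}+c\,\mathbb E\rho\cdot\mathbb E[A-\alpha s_1].$$
For the first term, use the tangent line to $1/u$ at $\rho_0$, together with exchangeability:
$$\mathbb E\frac{s_1}{\rho+\alpha s_1/n}\ge\Psi(\bar D)+\frac{1-\alpha}n\,\mathbb E\frac{s_1(s_1-s_2)}{\rho_0^2}\ge\Psi(\bar D).$$
The last expectation is nonnegative because it equals $\frac12\mathbb E[(s_1-s_2)^2/\rho_0^2]$.

For the second term, $\mathbb E\rho\ge Q(\bar D)/2\ge c$. The slope bound for $Q$ gives $\mathbb E[A-\alpha s_1]\ge(\alpha^{1-c}-\alpha)Q(\bar D)\ge c(1-\alpha)$. Therefore
$$\min_i\Gamma_i\ge\big(\alpha+c(1-\alpha)\big)\Psi(\bar D).\tag{14}$$

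*Conclusion.* Inequalities (13) and (14) give the bound on $e_1$. They also give
$$\frac{\max_i\Gamma_i}{\min_i\Gamma_i}\le\frac{e^{(1-c)e_2}\,\Psi(D_{\min})}{\alpha\Psi(\bar D)}\le\frac{e^{(1-c)e_2}}{\alpha},\qquad \alpha\Psi(\bar D)\le\bar\Gamma\le\Psi(\bar D).$$
Finally, $\log(1/\alpha)\le Ce_1$ and $|\log(\Psi(\bar D)/D_*)|\le(1-c)e_3$. The bounds on $e_2$ and $e_3$ follow. ∎

## B A bound on exceptional layers

**Lemma 6.** There is a constant $p\in(0,1]$ such that, for all $G\in\mathcal G$,
$$\mathbb E\big(\lambda_{\min}(G)/\lambda_{\min}(G')\big)^{2p}\le Cd^C .$$

*Proof.* Let $\lambda=\lambda_{\min}(G)$. Fix a unit vector $\beta$, and choose $i$ with $|\beta_i|\ge n^{-1/2}$. Given the other coordinates, $x_i$ is Gaussian with variance at least $\lambda$. Its unconditional variance is at most $M$. Splitting according to whether $|x_i|>r$, and using the lower bound on $\sigma'$, we obtain
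$$\mathbb P(|\beta^T\sigma(x)|\le t)\le\inf_{r\ge0}\Big(2e^{-r^2/2M}+Ce^{a_2r^2}t\sqrt{n/\lambda}\Big)\le C\big(t\sqrt{n/\lambda}\big)^c .$$

Let $A$ be the $n\times n$ matrix formed by the first $n$ activated rows. Let $\Delta_j$ be the distance from its $j$th row to the span of the others. Since $s_{\min}(A)^2\ge\min_j\Delta_j^2/n$,
$$\lambda_{\min}(G')\ge\frac{\min_j\Delta_j^2}{(1+\varepsilon)dn}.$$
For each $j$, apply the first display with a unit vector $\beta$ orthogonal to the other rows. A union bound gives $\mathbb P(\lambda_{\min}(G')\le u\lambda)\le Cd^Cu^{c'}$ for all $u>0$ and some constant $c'>0$. Integrating this tail proves the claim for any $p<c'/2$. ∎

## C Proof of Lemma 4

Suppose first that $\varepsilon=0$. Then $\bar{\mathsf P}$ is the integral of a bounded function against a Gaussian density, so it is smooth on the positive definite cone. The set $\mathcal K$ is compact and convex, and constants may depend on $n$. Both claims follow.

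Now let $\varepsilon>0$. Write $y=\omega\,\sigma(x)$ with $\omega=(\varepsilon+q)^{-1/2}$, and let $\chi=\sigma\sigma'$. Then
$$\nabla\omega=-\frac{\omega^3}n\chi(x),\qquad \nabla^2\omega=-\frac{\omega^3}n\operatorname{diag}\chi'(x)+\frac{3\omega^5}{n^2}\chi(x)\chi(x)^T .$$
The Jacobian $J$ of $y$, and the vector $h_A:=\sum_{j,k}A_{jk}\partial_j\partial_ky$, are
$$J=\omega\operatorname{diag}\sigma'(x)+\sigma(x)\nabla\omega^T,$$
$$(h_A)_i=\omega A_{ii}\sigma''(x_i)+2\sigma'(x_i)(A\nabla\omega)_i+\sigma(x_i)\operatorname{tr}(A\nabla^2\omega).$$
Gaussian integration by parts gives
$$\bar{\mathsf P}'(G)[A]=\mathbb E[JAJ^T]+\tfrac12\mathbb E\big[h_Ay^T+yh_A^T\big].\tag{15}$$

We have $\|\nabla\omega\|+\|\nabla^2\omega\|_F\le C/\sqrt n$, and the nuclear norm of $\nabla^2\omega$ is at most $C$. Hence
$$\|J\|\le C,\qquad |(h_A)_i|\le C\|A\|,\qquad \|h_A\|\le C\|A\|_F .$$
Together with $y_i^2\le M$, this proves the first claim.

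For the second claim, let $\eta=\|G-G_*\|\le1$, and couple $x=G^{1/2}g$ with $\tilde x=G_*^{1/2}g$. Then $\|G^{1/2}-G_*^{1/2}\|\le C\eta$, so $\mathbb E(x_i-\tilde x_i)^2\le C\eta^2$ for every $i$.

Consider the quantities $\omega$, $\sigma(x)/\sqrt n$, $\sqrt n\,\nabla\omega$ and $\sqrt n\,\nabla^2\omega$. In the Euclidean or Frobenius norm, each is bounded by a constant and is $(C/\sqrt n)$-Lipschitz in $x$. So each of them changes by at most $C\eta$ in $L^2$ under the coupling. The same is true of every $\sigma'(x_i)$ and $\sigma''(x_i)$. Replacing one factor at a time in $J$ and $h_A$ gives, for each fixed unit vector $\beta$,
$$\mathbb E\|(J-\tilde J)\beta\|^2+\mathbb E\|(J-\tilde J)^T\beta\|^2\le C\eta^2,\qquad \mathbb E\|h_A-\tilde h_A\|^2\le C\eta^2\|A\|_F^2 .\tag{16}$$

Applying (16) to the columns of $A$ shows that the first term of (15) changes by at most $C\eta\|A\|_F$ in Frobenius norm.

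For the second term, note that $y$ and $y-\tilde y$ are odd functions of $g$. The Poincaré inequality and (16) give
$$\|\mathbb Eyy^T\|\le C,\qquad \big\|\mathbb E(y-\tilde y)(y-\tilde y)^T\big\|\le C\eta^2 .$$
Any two random vectors satisfy $\|\mathbb E\,ab^T\|_F^2\le\|\mathbb E\,aa^T\|\,\mathbb E\|b\|^2$. Apply this to both summands in
$$yh_A^T-\tilde y\tilde h_A^T=y(h_A-\tilde h_A)^T+(y-\tilde y)\tilde h_A^T .$$
The second term of (15) therefore also changes by at most $C\eta\|A\|_F$. ∎
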